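# Strong Pareto stationarity for nonsmooth multiobjective problems with equilibrium constraints: two counterexamples and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Ansari Ardali, Zeinali and Shirdel (2022) derives strong Pareto stationarity, in terms of upper convexificators, from a generalized Guignard constraint qualification. We show by two examples in $\mathbb R^3$ that the theorem is false as stated, so it cannot be proved at full strength. We then prove two corrected versions by a single separation argument. Under the original hypotheses, the conclusion holds once a suitable point, arbitrarily close to a gradient, is added to one convexificator. It holds for the given convexificators if certain cones are closed and, in addition, either all objective derivatives are linear or the generalized Abadie constraint qualification holds. For finite sublinear Dini derivatives, we also determine exactly when the original conclusion holds for all choices of convexificators.

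**Keywords:** Equilibrium constraints, Pareto optimality, Guignard constraint qualification, upper convexificator, counterexample

**2020 MSC:** 90C29, 90C30, 49J52

## 1 Introduction

This note concerns the multiobjective problem with equilibrium constraints (MOMPEC)

$$\min\ c(z)=(c_1(z),\dots,c_r(z))\quad\text{s.t.}\quad z\in\Omega, \tag{1.1}$$

whose feasible set is

$$\Omega=\{z\in\mathbb R^n\mid a(z)\le0,\ b(z)=0,\ A(z)\ge0,\ B(z)\ge0,\ \langle A(z),B(z)\rangle=0\}.$$

The maps $a,b,A,B$ take values in $\mathbb R^p,\mathbb R^q,\mathbb R^m,\mathbb R^m$, respectively.

A multiplier rule for such a problem is most informative when every objective has a positive multiplier. Maeda [8] obtained rules of this kind for differentiable multiobjective programs, using a variant of Guignard's condition [5]. Li and Zhang [7] treated locally Lipschitz programs, and Zhang et al. [10] treated smooth MOMPECs. For nonsmooth MOMPECs, Ansari Ardali, Zeinali and Shirdel [1, Theorem 3.8] state such a rule in terms of the upper convexificators of Jeyakumar and Luc [6].

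That statement is false. **We therefore do not prove it at full strength: we refute it and prove corrected versions.** It fails for two independent reasons. First, a cone generated by convexificators need not be closed. Second, a sublinear function that is nonnegative on a cone may take negative values on its convex hull. We know of no earlier correction of this theorem, although Gadhi [2] refuted and corrected related single-objective results of Kohli.

The tools used here are classical. The separation step is the argument behind the asymptotic Farkas lemma for sublinear functions; see Glover [3]. The closest proof we know is that of Goberna and Kanzi [4, Theorem 2]. For weakly efficient points of convex problems, they derive an asymptotic multiplier rule and then make it exact by assuming that a cone is closed. The idea of treating one objective at a time comes from [8], and the Lipschitz estimate below also occurs in [1, Proposition 3.7]. Our contribution is the pair of counterexamples and the corrected statements. The proof of the main corrected theorem uses no theorem of the alternative, no result of [1], and no sublinearity of the constraint derivatives.

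Section 2 fixes notation and lists three textbook facts. Section 3 contains the corrected theorem, the counterexamples, an exact criterion for the original conclusion, and a correction of [1, Theorem 3.10].

## 2 Preliminaries

We write $\operatorname{co}$ and $\operatorname{cl}$ for convex hull and closure. The contingent cone of $S\subseteq\mathbb R^n$ at $z\in S$ is

$$\mathcal T(S,z)=\{d\mid \exists\, t_s\downarrow0,\ d_s\to d\ \text{ with } z+t_sd_s\in S\}.$$

If $S$ is a closed cone, then $\mathcal T(S,0)=S$.

The lower Dini derivative of $h:\mathbb R^n\to\mathbb R$ is

$$h^-(z;d)=\liminf_{t\downarrow0}\frac{h(z+td)-h(z)}{t},$$

and it is written $h'(z;d)$ when the limit exists. A closed set $\partial^*h(z)$ is an *upper convexificator* of $h$ at $z$ if

$$h^-(z;d)\le\sup_{\xi\in\partial^*h(z)}\langle\xi,d\rangle\qquad\text{for all } d\in\mathbb R^n. \tag{2.1}$$

Such a set is nonempty (take $d=0$) and may be unbounded. Every closed superset of it is again an upper convexificator.

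We use the following facts from [9].

- **(F1)** A finite sublinear function on $\mathbb R^n$ is the support function $d\mapsto\max_{\xi\in D}\langle\xi,d\rangle$ of a unique nonempty compact convex set $D$. One closed convex set lies in another exactly when its support function is nowhere larger [9, Corollaries 13.2.2 and 13.1.1].
- **(F2)** Let $D$ be nonempty, compact and convex, and let $N$ be a closed convex cone containing $0$. If $D\cap(-N)=\emptyset$, then some $d$ satisfies $\max_{\xi\in D}\langle\xi,d\rangle<0$ and $\langle u,d\rangle\le0$ for all $u\in N$. This is strong separation [9, Corollary 11.4.2] when one set is a cone.
- **(F3)** A finitely generated convex cone is closed [9, Theorem 19.1].

## 3 Constraint qualifications and Pareto optimality conditions

Fix $\bar z\in\Omega$. As in [1], put $\mathcal I_c=\{1,\dots,r\}$, $\mathcal I_a=\{i\mid a_i(\bar z)=0\}$,

$$\alpha=\{i\mid A_i(\bar z)=0<B_i(\bar z)\},\quad \beta=\{i\mid A_i(\bar z)=0=B_i(\bar z)\},\quad \gamma=\{i\mid A_i(\bar z)>0=B_i(\bar z)\},$$

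and

$$Q^k=\{z\in\Omega\mid c_i(z)\le c_i(\bar z)\text{ for all } i\ne k\}.$$

Collect the following functions in a single list $\mathcal H$, keeping repetitions as separate entries:

$$c_k\ (k\in\mathcal I_c),\quad a_i\ (i\in\mathcal I_a),\quad \pm b_j\ (1\le j\le q),\quad \pm A_i\ (i\in\alpha),\quad \pm B_i\ (i\in\gamma),\quad -A_i,\,-B_i\ (i\in\beta).$$

The linearizing cone of [1] is then

$$\mathcal L=\{d\mid h^-(\bar z;d)\le0\text{ for all }h\in\mathcal H\}. \tag{3.1}$$

**Definition 3.1** ([1]). The *generalized Guignard constraint qualification* (GG-CQ) holds at $\bar z$ if $\mathcal L\subseteq\operatorname{cl}\operatorname{co}\mathcal T(Q^k,\bar z)$ for all $k$. The *generalized Abadie constraint qualification* (GA-CQ) holds if $\mathcal L\subseteq\mathcal T(Q^k,\bar z)$ for all $k$.

Given upper convexificators and multipliers $\lambda=(\lambda_h)_{h\in\mathcal H}\ge0$, set

$$C_h=\operatorname{co}\partial^*h(\bar z),\qquad \Gamma(\lambda)=\sum_{h\in\mathcal H}\lambda_hC_h .$$

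Since the sets $C_h$ are convex,

$$\Gamma(\lambda)+\Gamma(\mu)=\Gamma(\lambda+\mu). \tag{3.2}$$

Hence

$$K=\bigcup_{\lambda\ge0}\Gamma(\lambda)\qquad\text{and}\qquad K_k=\bigcup_{\lambda\ge0,\ \lambda_{c_k}=0}\Gamma(\lambda)$$

are convex cones containing $0$. Let $\mathbf 1_k$ be the multiplier vector with entry $1$ at $c_k$ and $0$ elsewhere.

Whenever $h^-(\bar z;\cdot)$ is finite and sublinear, let $D_h$ be the compact convex set of which it is the support function. By (2.1) and (F1),

$$D_h\subseteq\operatorname{cl}C_h. \tag{3.3}$$

**Definition 3.2.** The point $\bar z$ is *generalized Pareto S-stationary* (GPS-stationary) if $0\in\operatorname{cl}\Gamma(\lambda)$ for some $\lambda\ge0$ with $\lambda_{c_k}>0$ for all $k\in\mathcal I_c$.

This is [1, Definition 3.4(iii)], with the terms whose multipliers are required to vanish left out.

The assertion of [1, Theorem 3.8] is that a Pareto optimal solution $\bar z$ satisfying GG-CQ is GPS-stationary under these hypotheses:

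- **(H1)** Each $c_k$ is Lipschitz near $\bar z$.
- **(H2)** Upper convexificators at $\bar z$ are given for the objectives and constraints.
- **(H3)** Each $c_k'(\bar z;\cdot)$ exists and is sublinear, and $c_{i_0}'(\bar z;\cdot)=\langle v,\cdot\rangle$ for some index $i_0$ and some $v\in\mathbb R^n$.
- **(H4)** For each constraint entry $h$ of $\mathcal H$, the function $h^-(\bar z;\cdot)$ is sublinear.

Our correction does not use (H4). It involves two conditions on an index $k\in\mathcal I_c$:

- **(R$_k$)** Either $c_k'(\bar z;\cdot)$ is linear, or $\mathcal L\subseteq\mathcal T(Q^k,\bar z)$.
- **(C$_k$)** $\operatorname{cl}K_k\subseteq K$.

Condition (R$_{i_0}$) follows from (H3). Condition (C$_k$) holds whenever $K_k$ or $K$ is closed.

**Proposition 3.3.** *Let $\bar z$ be a Pareto optimal solution satisfying GG-CQ and (H1)–(H3). If (R$_k$) holds, then $-\xi_k\in\operatorname{cl}K_k$ for some $\xi_k\in D_{c_k}$.*

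**Proof.** By Pareto optimality, $\bar z$ minimizes $c_k$ on $Q^k$. Let $\ell$ be a Lipschitz constant of $c_k$ near $\bar z$. If $\bar z+t_sd_s\in Q^k$ with $t_s\downarrow0$ and $d_s\to d$, then for large $s$,

$$0\le\frac{c_k(\bar z+t_sd_s)-c_k(\bar z)}{t_s}\le\frac{c_k(\bar z+t_sd)-c_k(\bar z)}{t_s}+\ell\|d_s-d\|\longrightarrow c_k'(\bar z;d).$$

Thus $c_k'(\bar z;\cdot)\ge0$ on $\mathcal T(Q^k,\bar z)$. If this function is linear, the inequality extends to the closed convex hull. So GG-CQ and (R$_k$) give $c_k'(\bar z;\cdot)\ge0$ on $\mathcal L$.

Suppose that $D_{c_k}$ misses $-\operatorname{cl}K_k$. By (F2), there is a $d$ with $c_k'(\bar z;d)<0$ and $\langle u,d\rangle\le0$ for all $u\in K_k$. The cone $K_k$ contains $\partial^*h(\bar z)$ for every entry $h$ other than $c_k$, so (2.1) gives $h^-(\bar z;d)\le0$ for these entries. Hence $d\in\mathcal L$, contradicting $c_k'(\bar z;d)<0$. $\square$

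The corrected theorem follows directly.

**Theorem 3.4.** *Let $\bar z$ be a Pareto optimal solution satisfying GG-CQ and (H1)–(H3).*

*(i) For every $\varepsilon>0$ there is a vector $\lambda$ with all entries positive such that*

$$\lambda_{c_{i_0}}=1\qquad\text{and}\qquad \operatorname{dist}(0,\Gamma(\lambda))<\varepsilon .$$

*Moreover, $\bar z$ becomes GPS-stationary when one suitable point within distance $\varepsilon$ of $v$ is added to $\partial^*c_{i_0}(\bar z)$.*

*(ii) Suppose that (R$_k$) and (C$_k$) hold for all $k$ in a nonempty set $P\subseteq\mathcal I_c$. Then $0\in\operatorname{cl}\Gamma(\lambda)$ for some $\lambda\ge0$ with $\lambda_{c_k}\ge1$ for all $k\in P$. In particular, if $P=\mathcal I_c$, then $\bar z$ is GPS-stationary for the given convexificators.*

**Proof.** (i) Since $D_{c_{i_0}}=\{v\}$, Proposition 3.3 gives $\mu\ge0$ with $\mu_{c_{i_0}}=0$ and $u\in\Gamma(\mu)$ with $\|u+v\|<\varepsilon$. After adding to $u$ a small positive multiple of a point of $\sum_{h\ne c_{i_0}}C_h$, we may assume by (3.2) that all other entries of $\mu$ are positive. Put $\lambda=\mu+\mathbf 1_{i_0}$. By (3.3), $u+v\in\operatorname{cl}\Gamma(\lambda)$, which proves the first claim. If $-u$ is added to $\partial^*c_{i_0}(\bar z)$, the enlarged set $\Gamma(\lambda)$ contains $u-u=0$, which proves the second.

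(ii) For $k\in P$, take $\xi_k$ from Proposition 3.3. By (C$_k$), $-\xi_k\in\Gamma(\mu^k)$ for some $\mu^k\ge0$. By (3.2) and (3.3),

$$0=-\xi_k+\xi_k\in\operatorname{cl}\Gamma(\mu^k+\mathbf 1_k).$$

Sum these inclusions and take $\lambda=\sum_{k\in P}(\mu^k+\mathbf 1_k)$. $\square$

**Corollary 3.5.** *Let $\bar z$ be a Pareto optimal solution satisfying (H1)–(H3), and let $\partial^*h(\bar z)$ be a finite set or a polytope for every $h\in\mathcal H$. Suppose that GA-CQ holds, or that GG-CQ holds and every $c_k'(\bar z;\cdot)$ is linear. Then $\bar z$ is GPS-stationary.*

**Proof.** In either case GG-CQ and all (R$_k$) hold. The cones $K_k$ are closed by (F3), so Theorem 3.4(ii) applies with $P=\mathcal I_c$. $\square$

For smooth data, with gradients as convexificators, this is the known multiplier rule; compare [8, 10].

Each of the next two examples satisfies all hypotheses of [1, Theorem 3.8] and violates its conclusion. In both, $\bar z=0$ and there are no equality constraints. Every entry of $\mathcal H$ is a finite sublinear function, so it is Lipschitz and equals its own directional derivative at $0$. The objective $c_1$ is linear, and affine functions are given their gradients as convexificators.

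**Example 3.6** (the conditions (C$_k$) cannot be omitted). In $\mathbb R^3$, let

$$c(z)=(z_1,\ z_1+z_3),\qquad a(z)=\sqrt{z_1^2+z_2^2}-z_2,\qquad A(z)=z_3,\qquad B(z)=1+z_2 .$$

The inequality $a(z)\le0$ means that $z_1=0$ and $z_2\ge0$. Then $B(z)>0$, and complementarity forces $z_3=0$. Thus $\Omega=\{0\}\times\mathbb R_+\times\{0\}$. Both objectives vanish on $\Omega$, so $0$ is Pareto optimal and $Q^1=Q^2=\Omega$.

Here $\mathcal H=(c_1,c_2,a,A,-A)$, and $\mathcal L=\Omega=\mathcal T(Q^k,0)$ for $k=1,2$. Therefore GA-CQ, GG-CQ, (R$_1$) and (R$_2$) all hold. Take

$$\partial^*a(0)=\{(x,y,0)\mid x^2+(y+1)^2\le1\}.$$

This disc has support function $a$. It is the convex subdifferential of $a$ at $0$, and hence also its Clarke and Michel–Penot subdifferential. Hypotheses (H1)–(H4) hold.

Each $\Gamma(\lambda)$ is compact. If it contains $0$, the first two coordinates give

$$\lambda_{c_1}+\lambda_{c_2}+\lambda_ax=0,\qquad \lambda_ay=0$$

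for some point $(x,y,0)$ of the disc. Either $\lambda_a=0$, or $y=0$ and hence $x=0$. In both cases $\lambda_{c_1}=\lambda_{c_2}=0$. So $0$ is not GPS-stationary.

**Example 3.7** (the conditions (R$_k$) cannot be omitted). In $\mathbb R^3$, let

$$c(z)=(z_3,\ \max\{-z_1,-z_2\}),\qquad a(z)=-z_3,\qquad A(z)=z_1,\qquad B(z)=z_2 .$$

With $X=\{(z_1,z_2)\in\mathbb R_+^2\mid z_1z_2=0\}$, we have $\Omega=X\times\mathbb R_+$. On this set $c_1\ge0$ and $c_2=0$, so $0$ is Pareto optimal. The sets $Q^1=\Omega$ and $Q^2=X\times\{0\}$ are closed cones. Here $\mathcal H=(c_1,c_2,a,-A,-B)$, and

$$\mathcal L=\mathbb R_+^2\times\{0\}=\operatorname{co}Q^2\subseteq\operatorname{co}Q^1 .$$

Thus GG-CQ holds. Take $\partial^*c_2(0)=\{(-1,0,0),(0,-1,0)\}$. Then (H1)–(H4) hold, and (C$_1$) and (C$_2$) hold by (F3).

Every $u\in\Gamma(\lambda)$ satisfies

$$u_1+u_2=-\lambda_{c_2}-\lambda_{-A}-\lambda_{-B}\le-\lambda_{c_2}.$$

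Hence $\operatorname{dist}(0,\Gamma(\lambda))\ge\lambda_{c_2}/\sqrt2$, and $0$ is not GPS-stationary.

**Remark 3.8.** The argument in [1] breaks at its appeal to the Farkas theorem. For sublinear systems that theorem needs a closedness condition, which fails in Example 3.6. Even for polyhedral systems, it guarantees a positive multiplier only for the strict inequality, as Example 3.7 shows.

The examples also show that Theorem 3.4(i) is sharp in two respects. By Example 3.6, the distance cannot in general be made zero. By Example 3.7, the other objective multipliers cannot in general be kept away from zero as $\varepsilon\to0$.

One could read [1, Theorem 3.8] as claiming stationarity only for *some* choice of convexificators. Theorem 3.4(i) proves that reading. However, such a claim says little on its own, since $\mathbb R^n$ is always an upper convexificator, and [1, Section 4] expressly asserts the results for the Clarke and Michel–Penot subdifferentials.

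The conditions of Theorem 3.4(ii) are sufficient, but we do not claim that they are necessary. For finite sublinear derivatives, the classical idea of exact penalization gives a condition that is both.

**Theorem 3.9.** *Let $\bar z\in\Omega$, and let $h^-(\bar z;\cdot)$ be finite and sublinear for every $h\in\mathcal H$. Then $\bar z$ is GPS-stationary for every choice of upper convexificators if and only if there is an $M\ge0$ such that*

$$\sum_{k=1}^r c_k^-(\bar z;d)+M\sum_{h\in\mathcal H}\max\{0,h^-(\bar z;d)\}\ge0\qquad\text{for all }d\in\mathbb R^n. \tag{3.4}$$

**Proof.** The left side of (3.4) is the support function of the compact convex set

$$\sum_kD_{c_k}+M\sum_h\operatorname{co}(\{0\}\cup D_h)=\bigcup_{\mu\in[0,M]^{\mathcal H}}\Big(\sum_kD_{c_k}+\sum_h\mu_hD_h\Big).$$

By (F1), inequality (3.4) holds exactly when this set contains $0$. Positive objective multipliers can be made at least $1$ by scaling the whole multiplier vector. So (3.4) holds for some $M$ exactly when $\bar z$ is GPS-stationary for the compact convexificators $\partial^*h(\bar z)=D_h$. By (3.3), stationarity for this choice implies stationarity for every choice. $\square$

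Finally, we turn to the companion result [1, Theorem 3.10]. The condition MOMPEC-GG-CQ of [1] is GG-CQ with $\mathcal L$ replaced by

$$\mathcal L_{\rm MOMPEC}=\{d\in\mathcal L\mid \text{for each } i\in\beta,\ A_i^-(\bar z;d)\le0\text{ or }B_i^-(\bar z;d)\le0\}.$$

Call a list $\mathcal H'$ a *branch* if it is obtained from $\mathcal H$ by appending one of $A_i,B_i$ for each $i\in\beta$. The point $\bar z$ is GPA-stationary in the sense of [1, Definition 3.4(ii)] exactly when Definition 3.2 holds for some branch in place of $\mathcal H$.

In [1, Theorem 3.10], GPA-stationarity of a Pareto optimal solution is asserted under MOMPEC-GG-CQ, (H1)–(H4), and a further sublinearity assumption for the indices in $\beta$. Example 3.6 has $\beta=\emptyset$, so it refutes this assertion too. The same correction applies.

**Theorem 3.10.** *Let $\bar z$ be a Pareto optimal solution satisfying MOMPEC-GG-CQ and (H1)–(H3). Fix a branch $\mathcal H'$, and use it in place of $\mathcal H$ to define $\Gamma$, $K$, $K_k$ and the linearizing cone in (R$_k$). Then both parts of Theorem 3.4 hold with GPA-stationarity in place of GPS-stationarity.*

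**Proof.** The cone (3.1) formed from $\mathcal H'$ lies in $\mathcal L_{\rm MOMPEC}$, and hence in every $\operatorname{cl}\operatorname{co}\mathcal T(Q^k,\bar z)$. This inclusion is the only use made of GG-CQ in the proofs of Proposition 3.3 and Theorem 3.4, so those proofs apply unchanged. $\square$

## 4 Conclusion

Theorems 3.8 and 3.10 of [1] are false as stated. Their hypotheses yield an approximate multiplier rule, and one separation argument proves it. The same argument gives the exact rule with all objective multipliers positive when (R$_k$) and (C$_k$) hold for every objective. Examples 3.6 and 3.7 show that neither family of conditions can be deleted from Theorem 3.4(ii).
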